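# A short validity proof for the asynchronous shortest path auction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Polymenakos and Bertsekas that the asynchronous forward auction algorithm solves the many origins-one destination shortest path problem. The hypotheses are theirs: the graph is finite, arc lengths are real, cycles have positive length, the initial paths are disjoint and satisfy complementary slackness, every unfinished path keeps iterating, and outdated prices are eventually discarded. One lemma about limiting prices replaces the separate arguments that bound the contractions, exclude deadlock, and bound the extensions. The proof also shows that every origin that can reach the destination obtains a shortest path in finite time, even if other origins cannot reach it.

*Keywords:* Shortest path problem; Auction algorithm; Asynchronous computation; Finite termination

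## 1. Introduction

This paper is concerned with finding shortest paths from several origins to one destination by the auction method. The serial method, due to Bertsekas [2], keeps a price for every node and a path from the origin. It either lengthens the path by one node, or raises the price of the last node and retreats. Polymenakos and Bertsekas [5] let many node-disjoint paths do this at once, with a shared price vector whose entries may be read with unbounded delays. Their main theorem ([5], Proposition 3.3 together with Lemma 3.1) says that if all cycles have positive length and all origins can reach the destination, then the scheme terminates with shortest paths. It requires a suitable initialization and two fairness assumptions, which are stated in Section 3.

The proof in [5] is the only one we know for this scheme. After establishing the invariants, it obtains termination in four steps:

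1. All prices stay bounded.
2. Every price is the length of a walk plus an initial price, and a bounded interval contains finitely many such numbers. Hence there are finitely many contractions.
3. If extensions ceased prematurely, the state would freeze and the waiting paths would form a cycle of zero length.
4. The number of extensions is bounded in terms of the number of contractions.

We replace these steps by one observation. Prices never fall, so they have limits $\bar p_i$, possibly infinite. From any node $i$ that lies on an unfinished path infinitely often, there is an arc to another such node $j$ with $\bar p_i\ge a_{ij}+\bar p_j$, where $a_{ij}$ is the arc length. If an origin with a bounded price never finished, following these arcs from it would lead to a cycle of nonpositive length. We therefore need no description of the values that prices can take, no count of operations, and no separate treatment of deadlock. Only the price of the origin in question has to be bounded. As a result, the proof also applies when some origins cannot reach the destination, a case in which steps 1 and 2 fail.

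The invariants and their inductive proof are those of [5], in condensed form. The idea of studying the states that recur in an infinite run is also not new. It underlies the analyses of real-time search by Korf [4] and of real-time dynamic programming by Barto, Bradtke and Singh [1]. Walsh and Dieci [6] classify prices by their limiting behavior in an auction for optimal transport. Closest to our setting, Bertsekas [3] proves termination of a different, single-path auction by considering the nodes whose price rises infinitely often. There a parameter $\epsilon>0$ forces those prices to infinity, and no path can block another. Our contribution is a lemma that handles small price rises, outdated prices and blocking together.

Section 2 collects the definitions. Section 3 describes the asynchronous scheme and gives the complete proof, which relies on no outside result. Section 4 notes some variants covered by the same proof. The two-sided schemes whose validity is outlined in Section 4 of [5] are not treated here.

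## 2. Paths, prices and complementary slackness

Let $(\mathcal N,\mathcal A)$ be a finite directed graph with at most one arc per ordered pair of nodes and at least one arc leaving each node. Arc $(i,j)$ has a real length $a_{ij}$. We use the following terms:

- A *walk* is a sequence of nodes, each joined to the next by an arc. The length $L(W)$ of a walk $W$ is the sum of its arc lengths.
- A *cycle* is a walk with at least one arc that ends where it starts.
- A *path* is a walk with no repeated node. Its last node is its *terminal node*.

Throughout, every cycle is assumed to have positive length. Individual arcs may have zero or negative length.

Given real prices $p=(p_i)_{i\in\mathcal N}$, call an arc $(i,j)$ *tight* if $p_i=a_{ij}+p_j$. A path satisfies *complementary slackness* (CS) with $p$ if all its arcs are tight and

$$p_i\le a_{ij}+p_j,\qquad \forall\,(i,j)\in\mathcal A. \tag{2.1}$$

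Adding (2.1) along a walk $W$ from $u$ to $w$ gives

$$p_u-p_w\le L(W), \tag{2.2}$$

with equality if all arcs of $W$ are tight. Thus a path that satisfies CS is a shortest path between its end nodes.

## 3. The asynchronous forward scheme

We are given origins $s_1,\dots,s_r$ and a destination $d$. At each time $t=0,1,\dots$ there is a price vector $p(t)$ and, for each $k$, a path $P^k(t)$ starting at $s_k$. A path is *active* until it reaches $d$. It then becomes *inactive* and never changes again. The initial paths are node-disjoint, do not contain $d$, and satisfy CS with $p(0)$. (A path that has already reached $d$ takes no part in the computation and is left out.)

At time $t$ an arbitrary subset of the active paths *iterates*. If $P^k$ iterates and its terminal node is $i$, we speak of an *iteration at $i$*. The path uses prices from arbitrary earlier times $\tau_{ij}(t)\in\{0,\dots,t\}$ to compute

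$$v_k(t)=\min_{\{j\mid (i,j)\in\mathcal A\}}\bigl\{a_{ij}+p_j(\tau_{ij}(t))\bigr\}. \tag{3.1}$$

It selects a node $j$ attaining this minimum, called its *desired node*. The state at time $t+1$ results from two rules.

**(a) Contraction.** If $p_i(t)<v_k(t)$, the price of $i$ is raised to $v_k(t)$, and $i$ is removed from $P^k$ unless $i=s_k$.

**(b) Extension.** If at time $t$ the arc $(i,j)$ is tight and $j$ lies on no active path, then $P^k$ is *eligible* for its desired node $j$. Each node for which some path is eligible is appended to exactly one of those paths, chosen arbitrarily.

All other prices and paths stay as they are. The algorithm *terminates* when no active path remains. We make the two assumptions of [5].

**Assumption 1.** *A path that is active at time $t$ iterates at some time $t'\ge t$.*

**Assumption 2.** *For every arc $(i,j)$, we have $\tau_{ij}(t)\to\infty$ as $t\to\infty$.*

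Prices never decrease, so an outdated price is at most the current one. Hence an iteration of $P^k$ at $i$ satisfies

$$v_k(t)\le a_{ij}+p_j(t)\qquad\text{for every arc }(i,j). \tag{3.2}$$

In particular, rules (a) and (b) never both apply to the same path. Moreover, $p_i(t+1)=\max\{p_i(t),v_k(t)\}$, so

$$p_i(t+1)\ge a_{ij}+p_j(\tau_{ij}(t))\qquad\text{for the desired node }j. \tag{3.3}$$

The analysis has two parts:

- Inequality (3.2) preserves CS, so that finished paths are shortest (Proposition 3.1).
- Inequality (3.3) passes to the limit (Lemma 3.1), and this gives termination (Proposition 3.2).

**Proposition 3.1.** *At all times, the prices satisfy (2.1), and the active paths are node-disjoint and consist of tight arcs. A path that reaches $d$ is a shortest path from its origin to $d$.*

**Proof.** The first sentence holds at time $0$. Assume that it holds at time $t$. Rule (b) appends only nodes that lie on no active path, each to a single path. So the active paths remain disjoint and have no repeated nodes.

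For every arc $(i,j)$ we have

$$p_i(t+1)\le a_{ij}+p_j(t)\le a_{ij}+p_j(t+1).$$

The first inequality follows from (3.2) if $p_i$ changes, and from the induction hypothesis otherwise. Thus (2.1) is preserved.

Let $P^k$ be active at time $t$, and let $(i,j)$ be an arc of $P^k(t+1)$. This arc was tight at time $t$, by the induction hypothesis or by rule (b). A price changes only at the terminal node of a contracting path. Such a node lies on no other active path and cannot be appended to one at time $t$. It either leaves its own path or is that path's only node. It is therefore neither $i$ nor $j$, and $(i,j)$ remains tight.

This completes the induction. It also shows that a path reaching $d$ at time $t+1$ satisfies CS with $p(t+1)$, so it is shortest by (2.2). □

Since prices are nondecreasing, the limits

$$\bar p_i=\lim_{t\to\infty}p_i(t)\in(-\infty,+\infty]$$

exist. Call a node *recurrent* if it lies on an active path at infinitely many times.

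**Lemma 3.1.** *For every recurrent node $i$ there is an arc $(i,j)$ such that $j$ is recurrent and*

$$\bar p_i\ge a_{ij}+\bar p_j. \tag{3.4}$$

**Proof.** Suppose first that some arc $(i,j)$ lies on an active path at infinitely many times. Then $j$ is recurrent. The arc is tight at those times, and (3.4) follows in the limit.

Otherwise, $i$ is the terminal node of an active path at infinitely many times. A path changes only when it iterates, so by Assumption 1 there are infinitely many iterations at $i$. Some node $j$ is the desired node in infinitely many of them; let $T$ be the set of their times. Letting $t\to\infty$ within $T$ in (3.3), and using Assumption 2, we obtain (3.4).

Suppose that $j$ is not recurrent. Then for all large $t$, node $j$ lies on no active path, so its price no longer changes. By Assumption 2, $p_j(\tau_{ij}(t))=p_j(t)=\bar p_j$ for all large $t$. Applying (3.3) at one large time in $T$ shows that $p_i(t)\ge a_{ij}+p_j(t)$ from the next time on. By (2.1), the arc $(i,j)$ is then tight forever.

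Thus at every large $t\in T$ the path iterating at $i$ is eligible for $j$, and $j$ is appended to some path. At most $r$ of these extensions make a path inactive. Each of the others puts $j$ on an active path, a contradiction. □

**Proposition 3.2.** *Let all cycles have positive length, let the scheme be initialized as above, and let Assumptions 1 and 2 hold. If $d$ can be reached from $s_k$, then $P^k$ becomes a shortest path from $s_k$ to $d$ in finite time. Otherwise $p_{s_k}(t)\to\infty$. In particular, if $d$ can be reached from every origin, the algorithm terminates with a shortest path for each of them.*

**Proof.** Suppose that $P^k$ stays active forever, so that $s_k$ is recurrent. Repeated use of Lemma 3.1 gives an infinite walk from $s_k$ all of whose arcs satisfy (3.4). This walk contains a cycle. If $\bar p_{s_k}$ were finite, then by (3.4) all limiting prices along the walk would be finite. Adding (3.4) around the cycle would then show that its length is at most zero. Hence $\bar p_{s_k}=\infty$.

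If $d$ cannot be reached from $s_k$, then $P^k$ does stay active forever, and the second assertion follows. Now let $W$ be a path from $s_k$ to $d$. The price of $d$ never changes, since $d$ lies on no active path. So (2.2) gives $p_{s_k}(t)\le L(W)+p_d(0)$ for all $t$, and $\bar p_{s_k}$ is finite. Therefore $P^k$ reaches $d$ in finite time, and it is shortest by Proposition 3.1. □

## 4. Variants of the scheme

Proposition 3.2 remains valid, under the same hypotheses, after each of the following changes.

*Inexact prices.* The proof uses (3.1) only through (3.2) and (3.3). Both still hold if $p_j(\tau_{ij}(t))$ is replaced in (3.1) by any real number between $p_j(\tau_{ij}(t))$ and $p_j(t)$. The prices then need not be walk lengths plus initial prices.

*An additional test for extension.* The paths competing for a node $j$ are described in words in [5] as in rule (b), while the accompanying formula tests $p_i(t)=a_{ij}+p_j(\tau_{ij}(t))$. This test may be added to rule (b). It only restricts extensions, so Proposition 3.1 is unaffected. It is also passed whenever the proof of Lemma 3.1 requires an extension, because the outdated and current prices of $j$ agree at those times.

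*Joining a finished path.* As suggested in [5], a path that is extended to a node of an inactive path $Q$ may be completed along $Q$ and made inactive at once. When $Q$ finishes, its arcs are tight, so each of its nodes has the largest price that (2.2) allows for the fixed price of $d$. These prices cannot change again. The completed walk therefore consists of tight arcs. It has no cycle, since a cycle of tight arcs has zero length, and it is shortest by (2.2). The proof of Lemma 3.1 is unchanged, as there are still at most $r$ extensions that make a path inactive.

## References

[1] A.G. Barto, S.J. Bradtke and S.P. Singh, Learning to act using real-time dynamic programming, *Artificial Intelligence* 72 (1995) 81–138.

[2] D.P. Bertsekas, An auction algorithm for shortest paths, *SIAM J. Optimization* 1 (1991) 425–447.

[3] D.P. Bertsekas, New auction algorithms for path planning, network transport, and reinforcement learning, arXiv:2207.09588, 2022.

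[4] R.E. Korf, Real-time heuristic search, *Artificial Intelligence* 42 (1990) 189–211.

[5] L.C. Polymenakos and D.P. Bertsekas, Parallel shortest path auction algorithms, *Parallel Comput.* 20 (1994) 1221–1247.

[6] J.D. Walsh III and L. Dieci, General auction method for real-valued optimal transport, arXiv:1705.06379, 2017.
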